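\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sK}{\mathsf K}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bsi}{\boldsymbol\sigma}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{General-Sum Markov Games with Borel Spaces: A Short Proof of Finite Model Approximation under Total Variation Continuity, and Counterexamples under Setwise Continuity}
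\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saldi, Arslan and Y\"uksel state that equilibria of fine finite models of a Markov game are approximate Nash equilibria of the game, provided that the spaces are compact, the costs are continuous and the transition kernel is setwise continuous. We show that this statement is false for both the finite-horizon and the discounted cost. Some discounted games satisfying these hypotheses have no stationary $\eps$-equilibrium at all for small $\eps$. We give short proofs of three corrected statements, for any Borel state space, compact action spaces, bounded continuous costs and a setwise continuous kernel. The approximation theorem holds if the kernel is continuous in total variation. It holds for suitably chosen sample points if the kernel is continuous in total variation in the actions only. With no further hypothesis, finite models that vary with time yield a Markov $\eps$-equilibrium for any given initial state. All three proofs rest on a telescoping sum and Dini's theorem.
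\end{abstract}

\section{Introduction}

Fink \cite{Fink} proved that discounted stochastic games with finitely many states and actions have stationary equilibria. With a continuum of states this fails. Levy \cite{Levy} gave a game with deterministic transitions that lacks even approximate stationary equilibria, and exact ones may be missing when the transitions have densities \cite{Levy,LM}. The finite horizon is better behaved: Rieder \cite{Rieder} obtained Markov equilibria for kernels that are setwise continuous in the actions.

Approximate stationary equilibria are usually found by solving a simpler game. Whitt \cite{Whitt} bounded the resulting loss in terms of uniform model errors, and Subramanian, Sinha and Mahajan \cite{SSM} derived related bounds from approximation results for Markov decision processes. Nowak \cite{Nowak} used models with countably many states. By his method, Ja\'skiewicz and Nowak \cite[Theorem~2.8]{JN} obtained stationary $\eps$-equilibria for kernels that have densities and are continuous in total variation in the actions.

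Saldi, Arslan and Y\"uksel \cite{SAY} study explicit finite models, obtained by quantizing states and actions at a resolution $\delta$. Their main result \cite[Theorems~4.2 and~5.2]{SAY} is the following statement, which they also extend to locally compact state spaces.

\begin{quote}
\textbf{(S)} Let the state and action spaces be compact, the costs continuous and the kernel setwise continuous. Let the players use an equilibrium of the $\delta$-model, Markov for the finite-horizon cost and stationary for the discounted cost. Then, for each initial state, the largest gain from a unilateral deviation in the original game tends to zero with $\delta$.
\end{quote}

Our aim was a simpler proof of (S). \emph{We do not prove \textup{(S)} at full strength, because it is false.} We disprove it and give short proofs of corrected versions.

\smallskip
\textbf{Contributions of the Paper.}
Throughout, the action spaces are compact, the costs are bounded and continuous, and the kernel is setwise continuous.
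(i) If the kernel is continuous in total variation, the conclusion of (S) holds for every fine sequence of finite models (Theorem~\ref{thm:tv}). One argument covers both cost criteria and all Borel state spaces. It needs no Bellman operators, best-response value functions, value iteration or compact truncation.
(ii) If the kernel is continuous in total variation in the actions only, as it is when there are finitely many actions, the conclusion holds once a suitable sample point is chosen in each cell (Theorem~\ref{thm:sample}).
(iii) With no further hypothesis, letting the resolution depend on time gives a Markov $\eps$-equilibrium for any given initial state (Theorem~\ref{thm:markov}).
(iv) Statement (S) fails for horizon two with two actions per player (Example~\ref{ex:finite}). For every discount factor, some two-player game satisfying the hypotheses of (S) has no stationary $\eps$-equilibrium for small $\eps$ (Theorem~\ref{thm:none}). Hence the choice of sample points in (ii) cannot be left arbitrary, the hypothesis of (ii) cannot be dropped, and ``Markov'' in (iii) cannot be replaced by ``stationary''.

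The bare existence of approximate equilibria in (i)--(iii) already follows from \cite{JN,Rieder}. Our positive results concern the finite models and the proof. Lemma~\ref{lem:telescope} is a localized bound of Whitt's type, proved by the standard telescoping identity (compare \cite{KL}); state-dependent quantization errors are used for single-agent problems in \cite{BKPY}, for instance. Lemma~\ref{lem:dini} is the interchange of a maximum and a monotone limit that is familiar in dynamic programming. Theorem~\ref{thm:sample} combines Nowak's separability argument with the idea of recovering a Baire class one function from samples \cite{DEO}. Theorem~\ref{thm:none} encodes in a game a map without approximate fixed points, which we adapt from the construction of Lin and Sternfeld \cite{LS}. We know of no earlier counterexample to (S).

\smallskip
\textbf{Notation.}
We write $B(\mathsf E)$ and $C_b(\mathsf E)$ for the bounded Borel and the bounded continuous real functions on a metric space $\mathsf E$. The supremum norm of a function or sequence is $\|\cdot\|$, and all metrics are denoted by $d$. We put $r^+=\max(r,0)$ and $\N=\{0,1,\ldots\}$. A function evaluated at mixed actions is integrated against their product.

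\section{Nonzero-Sum Stochastic Games}

A game has a Borel state space $\sX$ (a Borel subset of a complete separable metric space), metric action spaces $\sA^1,\ldots,\sA^N$ with product $\sA$, costs $c^i:\sX\times\sA\to\mathbb R$, and a transition kernel $p(dy|x,\ba)$. The following assumption is in force throughout. Together with compactness of $\sX$, it is the hypothesis of (S).

\begin{assumption}\label{as:main}
\textup{(a)} Each $c^i$ belongs to $C_b(\sX\times\sA)$.
\textup{(b)} The kernel is setwise continuous: $\int f(y)\,p(dy|x,\ba)$ is continuous in $(x,\ba)$ for every $f\in B(\sX)$.
\textup{(c)} Each $\sA^i$ is compact.
\end{assumption}

A policy selects a mixed action at each time as a measurable function of the history. It is \emph{Markov} if it uses only the time and the current state, and \emph{stationary} if it uses only the current state. To treat both criteria together, fix a horizon $T\le\infty$ and $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$. For a joint policy $\bpi$ and an initial state $z$, let
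\[
J^i(\bpi,z)=\E_z^{\bpi}\sum_{t<T}\beta^tc^i(x_t,\ba_t),\qquad
\Lambda=\sum_{t<T}\beta^t,\qquad M=\Lambda\max_i\|c^i\|.
\]
The largest gain from a unilateral deviation is
\[
\Delta(\bpi,z)=\max_i\Bigl[J^i(\bpi,z)-\inf_{\sigma^i}J^i\bigl((\bpi^{-i},\sigma^i),z\bigr)\Bigr],
\]
where $\sigma^i$ ranges over all policies of player $i$. We call $\bpi$ an \emph{$\eps$-equilibrium for $z$} if $\Delta(\bpi,z)\le\eps$.

\section{Finite Approximation of the $N$-player Game}

A \emph{finite model} consists of a finite Borel partition of $\sX$ into cells, a probability measure $\nu_S$ on each cell $S$ (its \emph{weight}), and Borel maps $Q^i$ from $\sA^i$ onto finite subsets that they fix pointwise. Let $S(x)$ be the cell of $x$ and $Q=(Q^1,\ldots,Q^N)$. For $g\in B(\sX\times\sA)$ put
\[
\bar g(x,\ba)=\int g(y,Q\ba)\,\nu_{S(x)}(dy).
\]
The associated finite game has the cells as states and the sets $Q^i(\sA^i)$ as action spaces. Its costs and transition probabilities result from applying the bar to $c^i$ and to $p(S|\cdot,\cdot)$.

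A sequence of models is \emph{fine} if $\delta_n:=\sup_{\ba}d(\ba,Q_n\ba)\to0$ and $\diam S_n(x)\to0$ for every $x$. It is \emph{uniformly fine} if the latter convergence is uniform in $x$. Fine sequences always exist: use the partitions generated by the first $n$ sets of a countable base. The $\delta$-models of \cite{SAY} use the nearest-neighbor quantizers of $\delta$-nets and arbitrary weights, so they are uniformly fine as $\delta\to0$. For locally compact $\sX$, quantizing an exhausting sequence of compact sets $K_n$ with vanishing mesh and keeping $\sX\setminus K_n$ as one cell, as in \cite[Section~6]{SAY}, gives a fine sequence.

An \emph{equilibrium of the model} is a Markov joint policy of the finite game, stationary if $T=\infty$, that is a Nash equilibrium from every state and time. One exists by Nash's theorem and backward induction if $T<\infty$, and by Fink's theorem \cite{Fink} if $T=\infty$. We regard such a policy $\bpi$, and its costs-to-go $V_t^i$ in the finite game, as functions on $\sX$ that are constant on cells. Thus $\|V^i_t\|\le M$, and $V_T^i=0$ if $T<\infty$. Define
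\begin{equation}\label{eq:q}
q_t^i(x,\ba)=c^i(x,\ba)+\beta\int V_{t+1}^i(y)\,p(dy|x,\ba).
\end{equation}
No one-stage deviation is profitable in the finite game, so
\begin{equation}\label{eq:nash}
V_t^i(x)=\bar q_t^i(x,\bpi_t(x))\le\bar q_t^i(x,\bpi_t^{-i}(x),a^i)
\qquad(x\in\sX,\ a^i\in\sA^i).
\end{equation}

\subsection{Three Basic Lemmas}

For a bounded Borel function $g$ on $\sX\times\sA$, or on $\sX$, let
\[
\|g\|_{z,t}=\sup_{\bsi}\E_z^{\bsi}|g(x_t,\ba_t)|\le\|g\|,
\]
where the supremum is over all joint policies.

\begin{lemma}\label{lem:telescope}
Let a Markov joint policy $\bpi$ and uniformly bounded $V^i_t\in B(\sX)$, with $V^i_T=0$ if $T<\infty$, satisfy \eqref{eq:q} and \eqref{eq:nash}. The bar may refer to a different model at each time. Then
\[
\Delta(\bpi,z)\le2\max_i\sum_{t<T}\beta^t\|q^i_t-\bar q^i_t\|_{z,t}.
\]
\end{lemma}

\begin{proof}
For every joint policy $\bsi$, the terms containing $V^i_t$ telescope, and
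\[
J^i(\bsi,z)-V_0^i(z)=\sum_{t<T}\beta^t\,\E_z^{\bsi}\bigl[q_t^i(x_t,\ba_t)-V_t^i(x_t)\bigr].
\]
Replacing $q^i_t$ by $\bar q^i_t$ changes the right side by at most $\sum_t\beta^t\|q^i_t-\bar q^i_t\|_{z,t}$. By \eqref{eq:nash}, the new sum is zero for $\bsi=\bpi$ and nonnegative for $\bsi=(\bpi^{-i},\sigma^i)$. Subtract the two cases.
\end{proof}

\begin{lemma}\label{lem:dini}
If $\ell_n\in B(\sX)$ are uniformly bounded and tend to zero pointwise, then $\|\ell_n\|_{z,t}\to0$ for all $z$ and $t$.
\end{lemma}

\begin{proof}
Put $Uf(x)=\max_{\ba}\int f(y)\,p(dy|x,\ba)$. This function is Borel, being a supremum over a countable dense set of actions. If $f_n\downarrow0$ in $B(\sX)$, then for each $x$ the integrals are continuous functions of $\ba$ that decrease to zero. Hence $Uf_n\downarrow0$ by Dini's theorem. With $f_n=\sup_{m\ge n}|\ell_m|$, conditioning $t$ times gives $\|\ell_n\|_{z,t}\le U^tf_n(z)\downarrow0$.
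\end{proof}

For a uniformly bounded family $\cQ\subset C_b(\sX\times\sA)$, let
\[
\omega(x,\delta)=\sup_{q\in\cQ,\ d(\ba,\ba')\le\delta}|q(x,\ba)-q(x,\ba')|,\qquad
\rho(x,y)=\sup_{q\in\cQ,\ \ba}|q(x,\ba)-q(y,\ba)|.
\]
As suprema of continuous functions, both are lower semicontinuous in the states, hence Borel. In the $n$th model of a sequence, every $q\in\cQ$ satisfies
\begin{equation}\label{eq:loss}
|q-\bar q|(x,\ba)\le\ell_n(x):=\omega(x,\delta_n)+\int\rho(x,y)\,\nu_{S_n(x)}(dy).
\end{equation}

\begin{lemma}\label{lem:equi}
If $\cQ$ is equicontinuous and the sequence is fine, then $\ell_n\to0$ pointwise. The convergence is uniform if $\sX$ is compact and the sequence is uniformly fine.
\end{lemma}

\begin{proof}
Equicontinuity is uniform over the points of the compact set $\{x\}\times\sA$. So $\omega(x,\delta)\to0$ as $\delta\to0$, and $\rho(x,y)\to0$ as $y\to x$. If $\sX$ is compact, it is uniform over $\sX\times\sA$.
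\end{proof}

\section{Finite-Horizon and Discounted Costs}

\subsection*{Approximate Equilibria under Total Variation Continuity}

\begin{theorem}\label{thm:tv}
Let Assumption~\ref{as:main} hold, and let $p(\cdot|x,\ba)$ be continuous in $(x,\ba)$ in total variation. For either cost criterion, let $\bpi_n$ be any equilibria of any fine sequence of models. Then
\[
\lim_{n\to\infty}\Delta(\bpi_n,z)=0\qquad\text{for every }z\in\sX.
\]
The convergence is uniform in $z$ if $\sX$ is compact and the sequence is uniformly fine.
\end{theorem}

\begin{proof}
For every model, the functions \eqref{eq:q} belong to
\begin{equation}\label{eq:family}
\cQ=\Bigl\{c^i+\beta\int f(y)\,p(dy|\cdot,\cdot):\ 1\le i\le N,\ f\in B(\sX),\ \|f\|\le M\Bigr\}.
\end{equation}
By Lemma~\ref{lem:telescope} and \eqref{eq:loss},
\begin{equation}\label{eq:bound}
\Delta(\bpi_n,z)\le2\sum_{t<T}\beta^t\|\ell_n\|_{z,t}\le2\Lambda\|\ell_n\|.
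\end{equation}
Continuity in total variation makes $\cQ$ equicontinuous. By Lemmas~\ref{lem:equi} and~\ref{lem:dini}, each term of the sum tends to zero, and dominated convergence applies. The uniform assertion follows from the last bound in \eqref{eq:bound}.
\end{proof}

In the state variable, setwise continuity suffices if we may choose the weights.

\begin{theorem}\label{thm:sample}
Let Assumption~\ref{as:main} hold, and let $p(\cdot|x,\ba)$ be continuous in $\ba$ in total variation for each $x$. Fix either cost criterion, and the cells and action quantizers of a fine sequence. Then the weights can be chosen as point masses so that any equilibria $\bpi_n$ of the resulting models satisfy $\Delta(\bpi_n,z)\to0$ for every $z\in\sX$.
\end{theorem}

\begin{proof}
Keep the family \eqref{eq:family}. We still have $\omega(x,\delta_n)\to0$ for each $x$. By \eqref{eq:bound} and Lemma~\ref{lem:dini}, it suffices to choose a point in each cell so that the point $y_n(x)$ chosen in $S_n(x)$ satisfies $\rho(x,y_n(x))\to0$ for every $x$.

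Let $\mu=\sum_{k\ge1}2^{-k}p(\cdot|\zeta_k)$, with $(\zeta_k)$ dense in $\sX\times\sA$. If $\mu(D)=0$, the continuous function $p(D|\cdot)$ vanishes on a dense set, hence everywhere. So $p$ has densities with respect to $\mu$. The costs and densities at a state form an element of the separable Banach space $C(\sA;\mathbb R^N\times L^1(\mu))$, and $\rho$ is at most a constant times the distance in that space. Hence some sequence $(\xi_j)$ is dense in $\sX$ for the pseudometric $\rho$.

Put $j_k(x)=\min\{j:\rho(x,\xi_j)\le1/k\}$ for $k\ge1$. In each cell of the $n$th model, choose a point that minimizes $(j_1,\ldots,j_n)$ lexicographically. Fix $x$ and $k$. The set
\[
\{y:\ \rho(y,\xi_j)>1/l\ \text{ for all }l\le k\text{ and }j<j_l(x)\}
\]
is open and contains $x$, so it contains $S_n(x)$ for large $n\ge k$. On this set $j_l\ge j_l(x)$ for all $l\le k$. Minimality therefore forces $j_l(y_n(x))=j_l(x)$ for all $l\le k$, and so $\rho(x,y_n(x))\le2/k$.
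\end{proof}

\begin{remark}
Theorem~4.2 of \cite{SAY} also concerns the costs-to-go at later times $t$. Both proofs cover these, since the tail of $\bpi_n$ is an equilibrium for the horizon $T-t$ and the same family \eqref{eq:family} serves.
\end{remark}

\subsection*{Approximate Markov Equilibria under Setwise Continuity}

\begin{theorem}\label{thm:markov}
Let Assumption~\ref{as:main} hold. Fix either cost criterion, a fine sequence of models, $\eps>0$ and $z\in\sX$. There is a Markov $\eps$-equilibrium $\bpi$ for $z$ such that each $\bpi_t$ is constant on the cells, and supported on the actions, of some model $n_t$. If $\sX$ is compact and the sequence is uniformly fine, one such $\bpi$ serves for all $z$.
\end{theorem}

\begin{proof}
Let $T<\infty$ and work backward from $V_T^i=0$. Given the $V^i_{t+1}$, the $N$ functions \eqref{eq:q} are continuous, so they form an equicontinuous family. By Lemmas~\ref{lem:equi} and~\ref{lem:dini}, some model $n_t$ has $\|q^i_t-\bar q^i_t\|_{z,t}\le\eps/(2\Lambda)$ for all $i$. In the uniform case, obtain this bound in the supremum norm. On each cell, let $\bpi_t$ be a Nash equilibrium of the finite one-shot game with costs $\bar q^i_t$, and let $V^i_t$ be its costs. Then \eqref{eq:nash} holds, and Lemma~\ref{lem:telescope} gives $\Delta(\bpi,z)\le\eps$.

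If $T=\infty$, choose $T'$ with $\beta^{T'}M\le\eps/4$. Follow an $\eps/2$-equilibrium for the horizon $T'$, and afterwards play fixed actions of the first model. The tail contributes at most $\eps/4$ in absolute value to any cost.
\end{proof}

\section{Counterexamples under Setwise Continuity}

\subsection{Finite-Horizon Cost}

\begin{example}\label{ex:finite}
Let $T=2$, $\beta=1$, $\sX=[0,1]^2$ and $\sA^1=\sA^2=\{0,1\}$. Put $\psi(s,h)=\sin(\pi s/(2h))$ for $h>0$ and $\psi(s,0)=0$. At the state $(s,h)$ the costs are
\[
c^1=a^1/4+a^2,\qquad c^2=a^2\,h\,\psi(s,h),
\]
where superscripts index the players. The next state is $(y,0)$, where $y\in[0,1]$ has density proportional to $1+a^1\psi(y,h)$. The costs are continuous. The kernel is setwise continuous, by dominated convergence for $h>0$ and by the Riemann--Lebesgue lemma at $h=0$.

Divide $\sX$ into squares of side $1/(2n)$. Take their centers as the net and the point masses at the centers as weights, and keep all actions. This is a $\delta$-model with $\delta=1/(2n)$. Let $\bpi_n$ be any of its equilibria.

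The centers of the bottom row have $h=1/(4n)$, where $\psi(s,h)=\sin(2\pi ns)$. At time $1$, player~1 must play $0$. In the bottom row, player~2 must play $1$ on the squares where this sine is negative and $0$ on the others. Hence $V^1_1(y,0)=\mathbf 1\{\sin(2\pi ny)<0\}$ for almost every $y$. At time $0$, in a bottom square of the finite game, playing $1$ instead of $0$ changes the cost of player~1 by
\[
\frac14+\int_0^1V_1^1(y,0)\sin(2\pi ny)\,dy=\frac14-\frac1\pi<0.
\]
So player~1 plays $1$ there. At the true state $z=(0,0)$, this action costs $1/4$ and has no effect on the transition. Thus $\Delta(\bpi_n,z)\ge1/4$ for all $n$, and (S) fails.
\end{example}

\begin{remark}
The example locates the gap in \cite{SAY}. Lemma~3.3 there assumes that the functions of the finite models converge pointwise to one fixed function. The proofs of Theorems~4.1 and~5.1 there apply it knowing only that a difference of two $\delta$-dependent functions tends to zero. The functions $V^1_1$ above have no pointwise convergent subsequence.
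\end{remark}

\subsection{Discounted Cost}

For the discounted cost, no choice of finite models can save (S). We first define a map $F$ without approximate fixed points. We then build a game in which a stationary approximate equilibrium would produce such a point.

Let $\mathsf c_0$ be the space of real sequences $(u_n)_{n\in\N}$ that tend to zero, with unit vectors $e_n$. Define linear shifts by $Le_n=e_{(n-1)^+}$ and $Re_n=e_{n+1}$. For $u\in\mathsf c_0$ put
\[
\theta_0(u)=\tfrac12\sup_{m\ge n+2}(u_n+u_m)\ge0,\qquad
w_n=(u_n-\theta_0(u))^+,\qquad h=\sum_nw_n.
\]
Two entries of $u$ whose indices differ by at least two cannot both exceed $\theta_0(u)$. Hence $w$ is supported in $\{k,k+1\}$ for some $k\in\N$. With $\tau_j(h)=(1-|\min(40h,3)-j|)^+$, define
\begin{equation}\label{eq:F}
F(u)=\tau_0(h)e_0+\frac{\tau_1(h)}hLw+\frac{\tau_2(h)}hw+\frac{\tau_3(h)}hRw.
\end{equation}
The three quotients extend to bounded Lipschitz functions of $h\ge0$. So $F(u)$ is a probability vector that interpolates between $e_0$, $Lw/h$, $w/h$ and $Rw/h$ as $40h$ passes through $0,1,2,3$.

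\begin{lemma}\label{lem:F}
$\|F(u)-u\|>10^{-4}$ for every $u\in\mathsf c_0$.
\end{lemma}

\begin{proof}
Let $v=F(u)$ and suppose that $\|v-u\|\le\eta:=10^{-4}$. The function $\gamma(u)=\sup_nu_n-\theta_0(u)$ is $2$-Lipschitz, so
\[
w_n\le v_n+\eta,\qquad h\ge\gamma(u)\ge\gamma(v)-2\eta.
\]

Suppose that $h\le1/40$. Then $v_n=40w_{n+1}$ for $n\ge1$. Hence $w_{k+1}\le\eta$, and $w_k\le41\eta$ if $k\ge1$. It follows that $\|v-e_0\|=\sum_{n\ge1}v_n\le40\cdot42\eta=1680\eta$. Since $\gamma(e_0)=1/2$, we get $h\ge1/2-2\cdot1681\eta>1/40$, a contradiction.

Suppose that $h>1/40$. Then $v$ is a convex combination of $w/h$ and one of its two shifts. So it is the law of an integer plus two independent, possibly degenerate, Bernoulli variables. Its three consecutive masses $v',v'',v'''$ satisfy $v''\ge2\sqrt{v'v'''}\ge2\min(v',v''')$, by the arithmetic--geometric mean inequality. Therefore $v'+v'''\le\frac32\|v\|$, which gives $\|v\|\ge\frac25$ and
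\[
\gamma(v)=\|v\|-\tfrac12\max(v'+v''',v'')\ge\tfrac14\|v\|\ge\tfrac1{10}.
\]
Thus $h\ge1/10-2\eta>3/40$, and so $v=Rw/h$. Now $v_k=0$, whence $w_k\le\eta$ and $w_{k+1}\le w_k/h+\eta\le41\eta$. This gives $h\le42\eta<1/40$, again a contradiction.
\end{proof}

Next we express $F$ through nine suprema of linear forms. Let $\sX=\{0,1\}^{\N}$ with the product topology, and write $\langle v,x\rangle=\sum_nv_nx(n)$. Consider the four sequences
\[
1,\qquad x((n-1)^+),\qquad x(n),\qquad x(n+1)\qquad(n\in\N).
\]
Multiplying each by the indicator of the even or of the odd integers gives eight sequences $(\phi^j_n(x))_n$, $1\le j\le8$, of continuous $\{0,1\}$-valued functions on $\sX$. Put $\theta_j(x,u)=\sup_n\phi^j_n(x)u_n$ and $\bth=(\theta_0,\ldots,\theta_8)$. If $u\in\mathsf c_0$ and $\|u\|\le1$, then $\bth(x,u)\in[0,1]^9$.

\begin{lemma}\label{lem:G}
There is a Lipschitz function $G:\{0,1\}\times[0,1]^9\to[0,1]$ such that $\langle F(u),x\rangle=G(x(0),\bth(x,u))$ for all $x\in\sX$ and all $u\in\mathsf c_0$ with $\|u\|\le1$.
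\end{lemma}

\begin{proof}
Since $\theta_0\ge0$ and $w$ has at most one nonzero entry of each parity,
\[
(\theta_j-\theta_0)^+=\sup_n\phi_n^j(x)w_n=\sum_n\phi_n^j(x)w_n\qquad(1\le j\le8).
\]
Adding the two parities expresses $h$, $\langle Lw,x\rangle$, $\langle w,x\rangle$ and $\langle Rw,x\rangle$ as nonnegative bounded Lipschitz functions of $\bth$. Substitute these in the formula for $\langle F(u),x\rangle$ given by \eqref{eq:F}, and truncate the result to $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:none}
For every $\beta\in(0,1)$ there are $\eps>0$ and a two-player $\beta$-discounted game, with compact state space and satisfying Assumption~\ref{as:main}, in which no stationary joint policy is an $\eps$-equilibrium for any initial state.
\end{theorem}

\begin{proof}
\emph{The game.} Let $\lambda$ be the fair coin measure on $\sX=\{0,1\}^\N$. Put $r_n(y)=2y(n)-1$, and $r_\infty=\phi^j_\infty=0$. The set
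\[
\sK=\{(n,m)\in(\N\cup\{\infty\})^2:m\ge n+2\},
\]
which includes $(\infty,\infty)$, is compact. For $\alpha=(n,m)\in\sK$ let
\[
g_0(x,\alpha,y)=r_n(y)+r_m(y),\qquad g_j(x,\alpha,y)=2\phi^j_n(x)r_n(y)\quad(1\le j\le8).
\]
These functions are bounded by $2$ and have $\lambda$-mean zero in $y$. For $f\in B(\sX)$, the coefficients $u_n=2\int fr_n\,d\lambda$ tend to $u_\infty=0$ by Bessel's inequality. The integral $\int fg_j(x,\alpha,\cdot)\,d\lambda$ equals $(u_n+u_m)/2$ for $j=0$ and $\phi^j_n(x)u_n$ otherwise. It is therefore continuous in $(x,\alpha)$, and
\begin{equation}\label{eq:read}
\max_{\alpha\in\sK}\int f\,g_j(x,\alpha,\cdot)\,d\lambda=\theta_j(x,u).
\end{equation}

Player~1 chooses $(\alpha_0,\ldots,\alpha_8)\in\sK^9$ and $b=(b_0,\ldots,b_8)\in[0,1]^9$. Player~2 chooses $s\in[0,1]$. For a parameter $0<\kappa\le1/72$, and with $|b|$ the Euclidean norm, set
\begin{gather*}
c^1=s+\beta\kappa|b|^2,\qquad c^2=|s-G(x(0),b)|,\\
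p(dy|x,\ba)=\Bigl(1-2\kappa\sum_{j=0}^8b_j\,g_j(x,\alpha_j,y)\Bigr)\lambda(dy).
\end{gather*}
The density lies in $[1/2,3/2]$ and has integral one. By the continuity just noted, Assumption~\ref{as:main} holds.

Let $\eps=\kappa^2$, and suppose that a stationary $\bpi$ is an $\eps$-equilibrium for some $z$. We derive a contradiction for small $\kappa$. The constants in $O(\cdot)$ depend only on $\beta$ and $G$.

\emph{One-stage gains are small.} Let $V^i=J^i(\bpi,\cdot)$ and $q^i=c^i+\beta\int V^i\,dp$, so that $V^i(x)=q^i(x,\bpi(x))$. Put
\[
D^i(x)=V^i(x)-\min_{a^i}q^i(x,\bpi^{-i}(x),a^i)\ge0.
\]
Player $i$ may deviate at time $1$ only, to the first action in a fixed dense sequence that attains this minimum within a given tolerance. The law of $x_1$ is at least $\lambda/2$. Letting the tolerance vanish gives
\begin{equation}\label{eq:gain}
\int D^i\,d\lambda\le2\kappa^2/\beta\qquad(i=1,2).
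\end{equation}

Write $\E_{\bpi(x)}$ for the expectation over the actions at $x$. Let $f(x)=\E_{\bpi(x)}s\in[0,1]$ and $u_n=2\int fr_n\,d\lambda$. Then $u\in\mathsf c_0$ and $\|u\|\le1$.

\emph{Player~1 chooses $b$ close to $\bth=\bth(x,u)$.} We have
\[
q^1(x,\ba)=s+\beta\int V^1d\lambda+\beta\kappa\sum_{j=0}^8\Bigl(b_j^2-2b_j\int V^1g_j(x,\alpha_j,\cdot)\,d\lambda\Bigr).
\]
Since $\|V^1\|\le2/(1-\beta)$, averaging over $\bpi(x)$ shows that $V^1=f+\text{constant}+O(\kappa)$ uniformly. The $g_j$ have mean zero, so replacing $V^1$ by $f$ in the last sum changes that sum by $O(\kappa)$. By \eqref{eq:read} and $b_j\ge0$, the resulting sum is at least $|b-\bth|^2-|\bth|^2$. It equals $-|\bth|^2$ when $b=\bth$ and the $\alpha_j$ attain the maxima in \eqref{eq:read}. Hence
\[
\E_{\bpi(x)}|b-\bth|^2\le\frac{D^1(x)}{\beta\kappa}+O(\kappa).
\]
By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
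\begin{equation}\label{eq:b}
\int\E_{\bpi(x)}|b-\bth(x,u)|\,\lambda(dx)=O(\sqrt\kappa).
\end{equation}

\emph{Player~2 chooses $s$ close to $\langle F(u),x\rangle$.} Let $s^*(x)=\langle F(u),x\rangle$, which equals $G(x(0),\bth(x,u))$ by Lemma~\ref{lem:G}. Player~2 does not influence the transition. Comparison with the action $s^*(x)$ therefore gives
\[
\E_{\bpi(x)}|s-G(x(0),b)|\le D^2(x)+\E_{\bpi(x)}|s^*(x)-G(x(0),b)|.
\]
By the triangle inequality,
\[
|f(x)-s^*(x)|\le D^2(x)+2\operatorname{Lip}(G)\,\E_{\bpi(x)}|b-\bth(x,u)|.
\]
So $\int|f-s^*|\,d\lambda=O(\sqrt\kappa)$, by \eqref{eq:gain} and \eqref{eq:b}. Independence of the coordinates gives $2\int s^*r_n\,d\lambda=F(u)_n$, and therefore
\[
\|u-F(u)\|\le2\int|f-s^*|\,d\lambda=O(\sqrt\kappa).
\]
The constant depends on neither $\bpi$ nor $z$, so for small $\kappa$ this contradicts Lemma~\ref{lem:F}.
\end{proof}

Equilibria of discounted finite models are stationary, so this game refutes \cite[Theorem~5.2]{SAY} for every choice of nets, weights and equilibria. Adjoining countably many isolated absorbing states with zero costs gives a counterexample to the non-compact version in \cite[Section~6]{SAY} as well.

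\section{Conclusion}

With compact action spaces and bounded continuous costs, setwise continuity lets us quantize a one-stage game once its continuation values are fixed. This is enough for approximate Markov equilibria. In a stationary model the continuation values depend on the quantizer, and some uniformity is needed. Continuity in total variation supplies it, even in the actions alone if the sample points are chosen well. Without it, stationary approximate equilibria may not exist. Our examples do not bear on the results of \cite{SAY} for zero-sum games and teams.

\begin{thebibliography}{99}

\bibitem{BKPY} E.~Bayraktar, A.~D. Kara, S.~Pradhan, and S.~Y\"uksel, \emph{Reinforcement learning for discounted and ergodic control of diffusion processes}, arXiv:2603.13155, 2026.

\bibitem{DEO} U.~B. Darji, M.~J. Evans, and R.~J. O'Malley, \emph{A first return characterization for Baire one functions}, Real Anal. Exchange, 19 (1993/94), pp.~510--515.

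\bibitem{Fink} A.~M. Fink, \emph{Equilibrium in a stochastic $n$-person game}, J. Sci. Hiroshima Univ. Ser. A-I Math., 28 (1964), pp.~89--93.

\bibitem{JN} A.~Ja\'skiewicz and A.~S. Nowak, \emph{On approximate and weak correlated equilibria in constrained discounted stochastic games}, arXiv:2201.01065, 2022.

\bibitem{KL} S.~Kakade and J.~Langford, \emph{Approximately optimal approximate reinforcement learning}, in Proc. 19th International Conference on Machine Learning, 2002, pp.~267--274.

\bibitem{Levy} Y.~Levy, \emph{Discounted stochastic games with no stationary Nash equilibrium: two examples}, Econometrica, 81 (2013), pp.~1973--2007.

\bibitem{LM} Y.~Levy and A.~McLennan, \emph{Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples''}, Econometrica, 83 (2015), pp.~1237--1252.

\bibitem{LS} P.~K. Lin and Y.~Sternfeld, \emph{Convex sets with the Lipschitz fixed point property are compact}, Proc. Amer. Math. Soc., 93 (1985), pp.~633--639.

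\bibitem{Nowak} A.~S. Nowak, \emph{Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space}, J. Optim. Theory Appl., 45 (1985), pp.~591--602.

\bibitem{Rieder} U.~Rieder, \emph{Equilibrium plans for non-zero-sum Markov games}, in Game Theory and Related Topics, North-Holland, 1979, pp.~91--101.

\bibitem{SAY} N.~Saldi, G.~Arslan, and S.~Y\"uksel, \emph{General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity}, arXiv:2411.10805. Statements and numbering refer to the version with this title.

\bibitem{SSM} J.~Subramanian, A.~Sinha, and A.~Mahajan, \emph{Robustness and sample complexity of model-based MARL for general-sum Markov games}, arXiv:2110.02355, 2021.

\bibitem{Whitt} W.~Whitt, \emph{Representation and approximation of noncooperative sequential games}, SIAM J. Control Optim., 18 (1980), pp.~33--48.

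\end{thebibliography}
\end{document}
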